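\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ima}{Im}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Real-Time Limits of Cross-Sectional Regression Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Filipovi\'c and Schneider show that, with known second moments and under a support condition, a weighted cross-sectional regression makes prespecified loadings the regression loadings of its factors. We determine how much of this survives when weights are set before each return and moments are measured along the realized path. For returns of norm at most one and orthonormal time-varying loadings, the smallest factor--residual cross moment that a deterministic weighting rule can guarantee over $T$ periods is $(2/3)^{3/4}T^{-1/4}+O(T^{-1/2})$, whenever assets outnumber factors. For constant loadings the order is $T^{-1/3}$ with one factor and $T^{-1/4}$ with two or more, where randomization restores $T^{-1/3}$ in expectation, up to a logarithm. For each large $T$ we also construct an economy with about $\sqrt T$ assets and admissible loadings. In it, every rule based on the return history has a realized loading discrepancy of order at least $T^{-1/4}$ with high probability, even if it knows the distribution.

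\medskip
\noindent\textbf{Keywords:} conditional factor models; cross-sectional regression; loading discrepancy; minimax lower bounds; approachability

\medskip
\noindent\textbf{JEL classification:} G11, G12, C58, C73
\end{abstract}

\section{Introduction}

Characteristic-based factor models write the excess returns of $n$ assets as
\[
x_{t+1}=\Phi_tf_{t+1}+\epsilon_{t+1}.
\]
The $n\times m$ loading matrix $\Phi_t$ is known at time $t$, and the factors $f_{t+1}=W_t^\top x_{t+1}$ come from a cross-sectional regression. \citet[Theorem~3.1]{FS} prove that, under a support condition, exactly one choice of traded factors has $\Phi_t$ as its regression loadings. These moment-weighted factors are conditionally orthogonal to their residuals. The result needs no rank assumption on the second moment matrix $Q_t$, but it takes $Q_t$ as known. In their empirical section the loading discrepancy is evaluated at the window moments that produce the weights, so for these factors it vanishes whenever the window matrix is invertible.

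The track record of a factor is built differently. Each portfolio is formed before its return is seen, and betas are measured afterwards from the resulting series. This leads to our question: \emph{how close to orthogonal can realized factors and residuals be made, by any choice of regression weights?} We answer it for bounded returns, orthonormal loadings and $n>m$, with no restriction on the conditioning or the dynamics of second moments.

The main result is an exact asymptotic value, Theorem~\ref{thm:main}. When loadings vary over time, no deterministic rule can guarantee an average cross moment below $(2/3)^{3/4}T^{-1/4}$, to leading order. A closed-form rule attains this value by feeding past errors back into the weights. Neither the exponent nor the constant depends on $n$ or $m$.

The second result, Theorem~\ref{thm:const}, concerns constant loadings. With one factor the best deterministic guarantee improves to order $T^{-1/3}$. With two factors it is back at $T^{-1/4}$. Randomizing the weights removes this difference in expectation, up to a logarithm, Proposition~\ref{prop:rand}.

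The third result shows that the exponent $1/4$ does not depend on a path tailored to the rule. For each large $T$, Theorem~\ref{thm:econ} gives a single one-factor economy with about $\sqrt T$ assets. Its loadings are admissible and the law of one price holds. Every rule based on the return history has a realized discrepancy of order at least $T^{-1/4}$ with high probability. This includes moment weighting with the exact conditional moments given that history.

These are worst-case statements, and we make no claim about typical equity data. They concern factors with unit exposure, $W_t^\top\Phi_t=I_m$, which are exactly the weighted regression factors. Only the leading constant of Theorem~\ref{thm:main} is optimized.

Section~\ref{sec:setting} sets up the problem. Section~\ref{sec:minimax} gives the minimax values, and Section~\ref{sec:disc} turns to the loading discrepancy. Section~\ref{sec:practice} discusses practice and Section~\ref{sec:concl} lists what remains open. The appendices contain the tools and the proofs.

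\paragraph{Related literature.}
The closest paper is \citet{FS}, from which we take the orthogonality property, admissibility and the loading discrepancy. \citet{KPS} model characteristics as loadings, and \citet{KN} give population conditions under which regression factors span the stochastic discount factor.

Our methods come from sequential prediction. Steering the squared norm of a cumulative vector payoff is the idea of \citet{Bl}, whose theorem gives the rate $T^{-1/2}$ for bounded payoffs. It does not apply here, because no rule with bounded weights drives the cross moment to zero, see Example~\ref{ex:spread}. That a forecaster can satisfy moment conditions without knowing the distribution goes back to \citet{FV}. Proposition~\ref{prop:rand} uses the minimax argument of \citet{Hart}, and our use of trace exponentials follows \citet{AW}.

For constant loadings, one block of our cross moment is a sum of least-squares gradients. Driving its average to zero is the gradient equilibrium of \citet{AJT}, which \citet{LHJT} show to be equivalent to approachability. The other block requires the regression errors to be orthogonal to the fitted values as well. Defensive forecasting \citep{Vo} handles conditions of both kinds at rate $T^{-1/2}$, but there the forecaster sees the regressors first. Here the regressors are contemporaneous returns, and a portfolio must be chosen before they are seen. \citet{CLNR} prove a lower bound of order $T^{-1/3}$ per period for multicalibration, which imposes separate conditions at every forecast value. Our bound of that order already holds for two moment conditions.

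\section{Factor Representations in Real Time}\label{sec:setting}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm and $A^+$ for the pseudoinverse. Fix $n>m\ge1$ and a horizon $T$. A \emph{path} is a sequence $\Phi_0,x_1,\dots,\Phi_{T-1},x_T$ with
\begin{equation}\label{eq:norm}
\Phi_t^\top\Phi_t=I_m,\qquad |x_{t+1}|\le1 .
\end{equation}
Large cross-sections fit this normalization. If $\Phi_t^\top\Phi_t=nI_m$ and the cross-sectional root mean square return is at most one, dividing both by $\sqrt n$ gives \eqref{eq:norm} and leaves the factors unchanged.

An \emph{economy} is a random path. We write $\mu_t$, $\Sigma_t$ and $Q_t$ for the mean, covariance and second moment matrix of $x_{t+1}$ given the history $(\Phi_0,x_1,\dots,x_t,\Phi_t)$. As in \citet{FS}, the loadings are \emph{admissible} if $\mu_t\in\Ima\Phi_t\subseteq\Ima Q_t$, and the law of one price means $\mu_t\in\Ima\Sigma_t$.

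\subsection{Weighting rules}
A \emph{rule} maps $T$ and the history at $t$ to a weight matrix with $W_t^\top\Phi_t=I_m$. A \emph{randomized rule} may also use an independent random seed.

Every weighted least-squares regression satisfies the constraint. Conversely, any such $W_t$ is the regression with the positive definite weighting $\Omega_t=W_tW_t^\top+I_n-\Phi_t\Phi_t^\top$, because $\Omega_t\Phi_t=W_t$. Rules therefore include OLS, and GLS or moment weighting with any positive definite estimate built from past data.

Dropping time indices, write $W=\Phi-B$ with $\Phi^\top B=0$, and put
\[
y=\Phi^\top x,\qquad z=x-\Phi y,\qquad h=B^\top z .
\]
Thus $y$ is the OLS factor, $z$ the OLS residual and $h$ the return on the hedge $B$. Then
\begin{equation}\label{eq:dec}
f=y-h,\qquad \epsilon=z+\Phi h .
\end{equation}

\subsection{Realized moments}
Define
\[
M_t=\sum_{s=1}^t\epsilon_sf_s^\top,\qquad F_t=\sum_{s=1}^tf_sf_s^\top,\qquad D_T=\|M_TF_T^+\| .
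\]
We call $M_T/T$ the realized cross moment and $D_T$ the \emph{realized loading discrepancy}. The matrix $M_TF_T^+$ is the slope of the time-series regression of residuals on factors, without intercept. For constant loadings and invertible $F_T$ it equals $\widehat\Phi-\Phi$, where $\widehat\Phi$ holds the realized regression loadings of the returns. The best guarantee is
\[
\V_T=\inf_{\text{rules}}\ \sup_{\text{paths}}\ \|M_T\|/T .
\]
We write $\V_T^{\rm c}$ when the supremum is restricted to paths with constant loadings. We write $\V_T^{\rm cr}$ when, in addition, rules may be randomized and $\|M_T\|$ is replaced by its expectation over the seed.

\begin{example}[A Quiet Spread]\label{ex:spread}
Let $m=1$, with loading $\varphi$, a unit vector $\psi\perp\varphi$ and weights $\varphi-b\psi$. The return $x=y\varphi+z\psi$, with scalars $y,z$, changes $M$ by
\begin{equation}\label{eq:plane}
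z(y-bz)\,(b\varphi+\psi).
\end{equation}
While returns equal $(\varphi+\delta\psi)/2$ for a small $\delta$, the coordinate $\psi^\top M$ grows by $\delta(1-b\delta)/4$ per period. A rule with $|b|\le1/(2\delta)$ therefore accumulates error linearly. Stopping the drift takes a position of order $1/\delta$. If the return is then $\psi$, the coordinate $\varphi^\top M$ falls by $b^2$ in a single period.
\end{example}

All lower bounds below rest on this choice between a slow drift and a large jump.

\section{Minimax Orthogonality}\label{sec:minimax}

\subsection{Time-varying loadings}
The following \emph{feedback rule} uses only $M=M_t$ and $\Phi=\Phi_t$. Put
\[
A=\Phi^\top M,\qquad N=M-\Phi A,\qquad r=\|M\|^{1/3}+10 .
\]
Take a polar decomposition $\frac32r^2I_m-A=PO$, chosen measurably, with $P$ positive semidefinite and $O$ orthogonal. Set
\begin{equation}\label{eq:rule}
\Lambda=\tfrac14r^2(5I_m+3O),\qquad W_t=\Phi-N(\Lambda-A)^{-1}.
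\end{equation}

\begin{theorem}[Minimax Value]\label{thm:main}
For paths satisfying \eqref{eq:norm} and all $n>m\ge1$,
\[
\V_T=(2/3)^{3/4}\,T^{-1/4}+O(T^{-1/2}),
\]
with an absolute constant in the remainder. The rule \eqref{eq:rule} is well defined and attains the upper bound at every horizon.
\end{theorem}

With $\Lambda=0$ and $A$ invertible, the weights in \eqref{eq:rule} would make every increment $\epsilon f^\top$ orthogonal to $M$, as in Blackwell's construction. These weights explode as $A$ becomes singular. The matrix $\Lambda$ caps the hedge and pays for the cap with a drift. The lower bound turns the loadings each period so that this trade-off is as unfavorable as possible.

\subsection{Constant loadings}
Since that argument moves the loadings, one might expect a faster rate when they are fixed. For deterministic rules this is true only with one factor.

\begin{theorem}[One Factor and Several]\label{thm:const}
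There are absolute constants $c,C>0$ such that, for all $n>m$ and all large $T$:
\begin{enumerate}
\item if $m=1$, then $cT^{-1/3}\le\V_T^{\rm c}\le CT^{-1/3}$;
\item if $m\ge2$, then $cT^{-1/4}\le\V_T^{\rm c}\le CT^{-1/4}$.
\end{enumerate}
\end{theorem}

With one constant loading, the jumps $-b^2$ of Example~\ref{ex:spread} all point the same way, and a rule can reduce its hedge as they accumulate. With two factors the hedge $b$ is a vector and the jump is $-bb^\top$. Returns can force $b$ through a full circle of directions. The proof turns this into a lower bound on the curvature of the support function of the reachable errors.

The paths in part (ii) exploit knowledge of the hedge. Randomization takes this knowledge away.

\begin{proposition}[Randomized Weights]\label{prop:rand}
For all $n>m\ge1$ and all large $T$,
\[
cT^{-1/3}\le\V_T^{\rm cr}\le C_mT^{-1/3}\log T,
\]
where $c>0$ is absolute and $C_m$ depends only on $m$.
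\end{proposition}

\section{The Realized Loading Discrepancy}\label{sec:disc}

\subsection{An upper bound}
Passing from $M_T$ to $D_T$ requires factors that do not degenerate. It suffices that the support condition $\Ima\Phi_t\subseteq\Ima Q_t$ hold with a margin. The matrix $Q_t$ may still be singular.

\begin{corollary}[Discrepancy of the Feedback Rule]\label{cor:disc}
There are absolute constants $c,C>0$ with the following property. In every economy satisfying \eqref{eq:norm} and $Q_t\succeq\gamma\Phi_t\Phi_t^\top$ for all $t$ and some $\gamma>0$, the rule \eqref{eq:rule} has
$D_T\le C\gamma^{-1}T^{-1/4}$ with probability at least $1-me^{-c\gamma\sqrt T}$.
\end{corollary}

\subsection{An economy in which the rate is optimal}
Let $m=1$ and $1\le K\le\sqrt T$. Take orthonormal vectors $\psi,\varphi_1,\dots,\varphi_K$ in $\R^n$, and put
\[
\ell=\lfloor T/K\rfloor,\qquad \delta=128\,K^{1/6}T^{-1/3}.
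\]
Divide time into $K$ spells of $\ell$ periods. The loading in spell $j$ is $\varphi_j$. Draw an exit date $\tau_j$ uniformly from $\{1,\dots,\ell\}$ and a fair coin $\chi_j\in\{0,1\}$. In period $i$ of spell $j$ the return is
\begin{equation}\label{eq:econ}
x=\tfrac13(\eta\varphi_j+\xi v),\qquad
v=\begin{cases}\varphi_j+\delta\psi,& i<\tau_j,\\ \chi_j\psi,& i=\tau_j,\\ 0,& i>\tau_j.\end{cases}
\end{equation}
Here $\eta,\xi\in\{-1,1\}$ are drawn afresh each period, with means $1/2$ and $0$. All draws are independent. Leftover periods have loading $\varphi_K$ and $v=0$. In words, a quiet spread hedges part of the factor until a random date, when it either blows out or simply stops moving.

\begin{theorem}[Lower Bound in an Admissible Economy]\label{thm:econ}
There is an absolute $c>0$ such that, for all large $T$, all $1\le K\le\sqrt T$ and $n>K$, the economy \eqref{eq:econ} has the following properties.
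\begin{enumerate}
\item The loadings are admissible, the law of one price holds, and $Q_t\succeq\frac19\Phi_t\Phi_t^\top$.
\item For every rule, randomized or not, with probability at least $1-e^{-cK}$,
\[
\min\{D_T,\ \|M_T\|/T\}\ge c\,K^{1/6}T^{-1/3}.
\]
\item For an investor who also observes $v$ at the start of each period, the moment-weighted factor has $\E[D_T^2]\le2/T$.
\end{enumerate}
\end{theorem}

At $K=1$ the loadings are constant and the bound has order $T^{-1/3}$. At $K=\lfloor\sqrt T\rfloor$ it has order $T^{-1/4}$ and holds with probability tending to one. The exponent in Corollary~\ref{cor:disc} therefore cannot be improved.

\section{Implications for Practice}\label{sec:practice}
First, exact conditional orthogonality does not give realized orthogonality at the usual rate $T^{-1/2}$ uniformly over admissible economies. In \eqref{eq:econ} the moment-weighted factor of the return history satisfies every population requirement for coherence in \citet{FS}. It is nonetheless subject to Theorem~\ref{thm:econ}(ii). No better estimator of $Q_t$ can help, since the bound covers rules that know the distribution. By part (iii), better conditioning information can.

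Second, a vanishing realized cross moment says nothing about the quality of the loadings if the weighting may adapt to past errors. The rule \eqref{eq:rule} delivers it for any loadings on any path satisfying \eqref{eq:norm}. An out-of-sample comparison of loadings and betas should therefore be read together with the way the weights were chosen.

Third, a guarantee that vanishes with $T$ requires positions that grow with $T$, by Example~\ref{ex:spread}. The feedback rule uses hedges of operator norm $O(T^{1/4})$.

\section{Conclusion}\label{sec:concl}
In population, the right weighting makes factors and residuals exactly orthogonal. Along bounded realized paths with orthonormal, time-varying loadings, the best deterministic guarantee is $(2/3)^{3/4}T^{-1/4}$ to leading order. Constant loadings improve the exponent only with a single factor or with randomized weights. We have not determined whether the logarithm in Proposition~\ref{prop:rand} is needed, nor the randomized rate for varying loadings when $n$ is much smaller than $\sqrt T$.

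\begin{thebibliography}{99}
\bibitem[Ahlswede and Winter(2002)]{AW} Ahlswede, R. and Winter, A. (2002). Strong converse for identification via quantum channels. \emph{IEEE Transactions on Information Theory}, 48:569--579.
\bibitem[Angelopoulos et~al.(2025)]{AJT} Angelopoulos, A.~N., Jordan, M.~I., and Tibshirani, R.~J. (2025). Gradient equilibrium in online learning: Theory and applications. arXiv:2501.08330.
\bibitem[Azuma(1967)]{Az} Azuma, K. (1967). Weighted sums of certain dependent random variables. \emph{T\^ohoku Mathematical Journal}, 19:357--367.
\bibitem[Bhatia(1997)]{Bh} Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.
\bibitem[Blackwell(1956)]{Bl} Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6:1--8.
\bibitem[Collina et~al.(2026)]{CLNR} Collina, N., Lu, J., Noarov, G., and Roth, A. (2026). Optimal lower bounds for online multicalibration. arXiv:2601.05245.
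\bibitem[Filipovi\'c and Schneider(2026)]{FS} Filipovi\'c, D. and Schneider, P. (2026). Fundamental properties of linear factor models. arXiv:2409.02521, version of 8 September 2026.
\bibitem[Foster and Vohra(1998)]{FV} Foster, D.~P. and Vohra, R.~V. (1998). Asymptotic calibration. \emph{Biometrika}, 85:379--390.
\bibitem[Glicksberg(1952)]{Gl} Glicksberg, I.~L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the American Mathematical Society}, 3:170--174.
\bibitem[Hart(2022)]{Hart} Hart, S. (2022). Calibrated forecasts: The minimax proof. arXiv:2209.05863.
\bibitem[Kelly et~al.(2019)]{KPS} Kelly, B.~T., Pruitt, S., and Su, Y. (2019). Characteristics are covariances: A unified model of risk and return. \emph{Journal of Financial Economics}, 134:501--524.
\bibitem[Kozak and Nagel(2023)]{KN} Kozak, S. and Nagel, S. (2023). When do cross-sectional asset pricing factors span the stochastic discount factor? NBER Working Paper 31275.
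\bibitem[Lee et~al.(2026)]{LHJT} Lee, B.~W., Haghtalab, N., Jordan, M.~I., and Tibshirani, R.~J. (2026). Blackwell approachability and gradient equilibrium are equivalent. arXiv:2606.27315.
\bibitem[Vovk(2005)]{Vo} Vovk, V. (2005). On-line regression competitive with reproducing kernel Hilbert spaces. arXiv:cs/0511058.
\end{thebibliography}

\appendix
\section{Preliminaries}
We use three standard results.
\begin{enumerate}
\item \emph{Golden--Thompson} \citep[Chapter~IX]{Bh}: $\tr e^{A+B}\le\tr(e^Ae^B)$ for symmetric $A,B$.
\item \emph{Minimax} \citep{Gl}: a zero-sum game with a continuous payoff on compact metric action spaces has a saddle point in mixed strategies.
\item \emph{Azuma's inequality} \citep{Az}: a sum of $K$ martingale differences, each bounded by $a$ in absolute value, is at most $-s<0$ with probability at most $e^{-s^2/(2Ka^2)}$.
\end{enumerate}

\begin{lemma}[Growth]\label{lem:growth}
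Let $g\ge1/16$ satisfy $g(\varrho)=\varrho^2+O(1+\varrho)$ on $[0,\infty)$. If $\varrho_0=0$ and $\varrho_{t+1}^6=\varrho_t^6+g(\varrho_t)$ with $\varrho_t\ge0$, then $\varrho_T^3=(2T/3)^{3/4}+O(T^{1/2})$.
\end{lemma}
\begin{proof}
We have $\varrho_t\to\infty$, and for $t\ge1$,
\[
\varrho_{t+1}^4=\varrho_t^4\bigl(1+g(\varrho_t)/\varrho_t^6\bigr)^{2/3}=\varrho_t^4+\tfrac23+O(1/\varrho_t).
\]
Hence $\varrho_t^4\sim2t/3$. Summing again gives $\varrho_T^4=2T/3+O(T^{3/4})$, and the claim follows.
\end{proof}

\section{Proofs}
Notation introduced in a proof is local to that proof.

\subsection{Proof of Theorem~\ref{thm:main}: upper bound}
Put $\rho=\|M\|^{1/3}$, so that $r=\rho+10$. We show that in every period
\begin{equation}\label{eq:step}
\Delta:=\|M+\epsilon f^\top\|^2-\|M\|^2\le r^2+81\le(\rho+14)^2 .
\end{equation}

\emph{Step 1: the increment.} By construction,
\begin{equation}\label{eq:polar}
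(\Lambda-A)O^\top=P+\tfrac14r^2(3I_m-O^\top).
\end{equation}
The right side has a positive definite quadratic form, so $\Lambda-A$ is invertible. With $B=N(\Lambda-A)^{-1}$ we have $\Phi^\top B=0$ and $z^\top N=h^\top(\Lambda-A)$. By \eqref{eq:dec}, $\epsilon^\top M=z^\top N+h^\top A=h^\top\Lambda$. With $s=(2h^\top\Lambda h)^{1/2}$, this gives
\[
\Delta=2h^\top\Lambda y-s^2+|\epsilon|^2|f|^2 .
\]
Since $\|\Lambda-r^2I_m\|_{\rm op}\le r^2$, we have $|\Lambda^\top h-r^2h|^2\le r^4|h|^2$, that is, $|\Lambda^\top h|\le rs$. Also $|\epsilon|,|f|\le1+|h|$. Therefore
\begin{equation}\label{eq:Delta}
\Delta\le r^2-(s-r)^2+(1+|h|)^4 .
\end{equation}
This proves \eqref{eq:step} when $|h|\le2$.

\emph{Step 2: the size of the hedge.} Let $h\ne0$ and $c=h^\top Oh/|h|^2\in[-1,1]$. By \eqref{eq:polar},
\[
\rho^3|h|\ge z^\top NO^\top h=h^\top(\Lambda-A)O^\top h\ge\tfrac14r^2(3-c)|h|^2 .
\]
Hence
\begin{equation}\label{eq:hedge}
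|h|\le\frac{4\rho}{3-c}\le2\rho .
\end{equation}
Moreover $s^2=\frac12r^2(5+3c)|h|^2$, and
\[
(3-c)^2(5+3c)-32=(1-c^2)(13-3c)\ge0 .
\]
So $s\ge4r|h|/(3-c)$. This implies $s\ge r|h|$ and, by \eqref{eq:hedge}, $\rho s\ge r|h|^2$. Consequently $s=(\rho s+10s)/r\ge|h|^2+10|h|$.

\emph{Step 3: large hedge returns.} Let $|h|>2$. If $|h|\le r/4$, then
\[
s\ge\tfrac12r|h|+\tfrac14r|h|+\tfrac14r|h|\ge r+|h|^2+\tfrac52|h| .
\]
If $|h|>r/4$, then $s\ge|h|^2+10|h|\ge r+|h|^2+6|h|$. In both cases $s-r\ge(1+|h|)^2$, so \eqref{eq:Delta} gives $\Delta\le r^2$. This proves \eqref{eq:step}.

By induction $\|M_t\|\le\varrho_t^3$, for the sequence of Lemma~\ref{lem:growth} with the increasing function $g(\varrho)=(\varrho+14)^2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}: lower bound}
Fix a rule and a plane $E\subseteq\R^n$. Keep the last $m-1$ loading columns fixed and orthogonal to $E$. The first column and all returns will lie in $E$. Let $v$ be the projection of the first column of $M_t$ onto $E$, and put $\rho=|v|^{1/3}$.

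Define $\sigma\ge0$ by $\sigma^6+\frac94\sigma^4=\rho^6$. Then $\rho^2\le\sigma^2+\frac34$. Choose an orthonormal basis $\varphi,\psi$ of $E$ with
\[
v=\tfrac32\sigma^2\varphi+\sigma^3\psi ,
\]
and let $\varphi$ be the first column of $\Phi_t$. The first portfolio $w$ of the rule has $w^\top\varphi=1$. Put $b=-w^\top\psi$.

By \eqref{eq:plane}, the return $y\varphi+z\psi$ changes $v$ by $\tau(b\varphi+\psi)$, where $\tau=z(y-bz)$. On the unit circle this quadratic form attains its two eigenvalues. They are the roots $\tau_+>0$ and $\tau_-=-1/(4\tau_+)$ of $\tau^2+b\tau=\frac14$. At either root, $v$ changes by $(\frac14-\tau^2)\varphi+\tau\psi$, and $|v|^2$ changes by
\[
G(\tau)=\tfrac34\sigma^2+p(\tau)+\tfrac12\tau^2+\tfrac1{16},
\]
where
\[
p(\tau)=\tau^4-3\sigma^2\tau^2+2\sigma^3\tau=\tau(\tau-\sigma)^2(\tau+2\sigma).
\]
Since $p\ge0$ outside $(-2\sigma,0)$, we always have $G(\tau_+)\ge\frac34\sigma^2+\frac1{16}$. This exceeds $\sigma^2-1$ if $\sigma\le2$. For $\sigma>2$ there are three cases.
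\begin{enumerate}
\item If $\tau_+\le1/(8\sigma)$, then $\tau_-\le-2\sigma$ and $G(\tau_-)\ge\sigma^2$.
\item If $\tau_+\ge\sigma/\sqrt2$, then $G(\tau_+)\ge\sigma^2$.
\item Between these two points $p$ is concave. At the endpoints, $p(1/(8\sigma))\ge\frac14\sigma^2-\frac3{64}$ and $p(\sigma/\sqrt2)=(\sqrt2-\frac54)\sigma^4\ge\frac14\sigma^2$. So again $G(\tau_+)\ge\sigma^2$.
\end{enumerate}
Some return therefore raises $|v|^2$ by at least $g(\rho)=\max\{\frac1{16},\rho^2-2\}$. Choose it in every period. As $g$ is nondecreasing, the resulting path has $\|M_T\|\ge|v|\ge\varrho_T^3$, and Lemma~\ref{lem:growth} applies. \qed

\subsection{Proof of Theorem~\ref{thm:const}(i)}
The lower bound follows from Proposition~\ref{prop:rand}. For the upper bound, let $\varphi$ be the loading, $a=\varphi^\top M$ and $N=M-a\varphi$. In one period $a$ changes by $hf$ and $N$ by $zf$. Put $L=8T^{1/3}$ and, for $|a|<L^2$,
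\[
\Psi=\sqrt{L^4+|N|^2}+g(a),\qquad g(a)=-L\log(1-a^2/L^4)\ge0 .
\]
Let $\lambda=200/L$ if $g'(a)\le150/L$, and $\lambda=100/L$ otherwise. Use the hedge
\[
B=\frac{N}{(\lambda-g'(a))\sqrt{L^4+|N|^2}} .
\]
With $d=L^2-|a|$ we have $|g'(a)|\ge L/d-1/L$. The choice of $\lambda$ gives $|\lambda-g'(a)|\ge\max\{50/L,|g'(a)|/3\}$. Hence
\[
|h|\le|B|\le\min\{L/50,\ 3.02\,d/L\},\qquad |hf|\le3.02\,d\,(1/L+1/50)\le d/2 .
\]
So $a$ stays in $(-L^2,L^2)$, and $g''\le8L/d^2$ along the step. By Taylor's formula, $g$ increases by at most $g'(a)hf+37f^2/L$. By concavity of the square root, the first term of $\Psi$ increases by at most $(\lambda-g'(a))hf+f^2/(2L^2)$. Since $hf=yf-f^2\le(1-f^2)/2$, the total increase is at most
\[
\tfrac12\lambda(1-f^2)+38f^2/L\le\tfrac12\lambda\le100/L .
\]
Initially $\Psi=L^2$. Thus $\|M_T\|\le|a|+|N|\le2L^2+100T/L\le141\,T^{2/3}$. \qed

\subsection{Proof of Theorem~\ref{thm:const}(ii)}
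The upper bound follows from Theorem~\ref{thm:main}. Suppose a rule guarantees $\|M_T\|\le R$, with $R>0$, on all paths with loadings $\Phi$. A zero return leaves $M$ unchanged, so $\|M_t\|\le R$ for all $t\le T$. We show that $R\ge T^{3/4}/600$. Put $d=6R/T$. We may assume $d\le1/100$, since otherwise $R\ge T/600$.

\emph{Step 1: a circle of linear functionals.} Let $\varphi_1,\varphi_2$ be the first two loading columns, and let $\psi\perp\Ima\Phi$ be a unit vector. We use only returns $y_1\varphi_1+y_2\varphi_2+z\psi$, with $y\in\R^2$ and scalar $z$. For $i=1,2$ put $b_i=-\psi^\top We_i$ and $a_i=\varphi_i^\top Me_1$, and put $\nu=\psi^\top Me_2$. With $g=z(y-bz)\in\R^2$, one period changes $a$ by $bg_1$ and $\nu$ by $g_2$.

For $u_\alpha=(\cos\alpha,\sin\alpha)^\top$ define $\ell_\alpha=u_\alpha^\top a+\nu$. Let $H_t(\alpha)$ be the supremum of $\ell_\alpha$ over all such return sequences of length $t$. Then $0=H_0\le H_1\le\dots\le H_T\le\sqrt2R$.

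Choose $s=2\pi/J\in[40d,80d]$ with $J$ a power of two. Since $s\le0.8$, we have $J\ge8$. Consider the grid of multiples of $s$ on the circle. For some $t<T$ the grid average of $H_{t+1}-H_t$ is at most $\sqrt2R/T\le d/4$. Call a grid angle \emph{good} if
\[
H_{t+1}(\alpha)-H_t(\alpha)<d\qquad\text{and}\qquad|\sin\alpha|\ge1/\sqrt2 .
\]
The first condition fails for at most a quarter of the grid, and the second for at most half. At least a quarter of the angles are therefore good.

\emph{Step 2: good angles force a large hedge.} Fix a good $\alpha$. Take a sequence of length $t$ on which $\ell_\alpha$ is so close to $H_t(\alpha)$ that $H_{t+1}(\alpha)-\ell_\alpha\le d$. Let $b$ be the next hedge, and put
\[
\beta=\sqrt{1+|b|^2},\qquad p=u_\alpha^\top b,\qquad q=u_{\alpha+\pi/2}^\top b .
\]
Every feasible return satisfies $pg_1+g_2\le d$. The returns with $z=1/(2\beta)$ and $|y-bz|\le1/2$ have norm at most one, and for them $g$ fills the disc of radius $1/(4\beta)$. Hence
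\begin{equation}\label{eq:force}
\sqrt{1+p^2}\le4\beta d .
\end{equation}

\emph{Step 3: a jump at a neighboring angle.} Take $y=0$ and $z=1/(4\beta d)$, which is feasible by \eqref{eq:force}. Then $\ell_{\alpha\pm s}$ changes by
\[
-z^2\bigl[(p\cos s\pm q\sin s)b_1+b_2\bigr].
\]
By \eqref{eq:force}, each of $|pb_1|+|b_2|$, $|pq|$ and $1+p^2$ is at most $\beta\sqrt{1+p^2}\le4d\beta^2$. Since $b_1=p\cos\alpha-q\sin\alpha$ and $q^2=\beta^2-1-p^2$, it follows that
$|qb_1|\ge\beta^2(|\sin\alpha|-8d)$. For one of the two signs the change is therefore at least
\[
\frac{|\sin\alpha|\sin s-12d}{16d^2}\ge\frac{3}{8d},
\]
where we used $\sin s\ge2s/\pi$. For the other sign, continue the same sequence with a zero return.

\emph{Step 4: averaging.} In every state, $\ell_{\alpha+s}+\ell_{\alpha-s}\ge2\ell_\alpha-s^2R$. At angles that are not good, use the zero return for both signs. Letting $\ell_\alpha$ approach $H_t(\alpha)$, we get for every grid angle
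\[
H_{t+1}(\alpha+s)+H_{t+1}(\alpha-s)-2H_t(\alpha)\ge-s^2R+\frac3{8d}\,\mathbf 1\{\alpha\text{ good}\}.
\]
The grid average of the left side is at most $d/2$. Hence $d/2+6400d^2R\ge3/(32d)$, so $6400d^3R\ge0.09$. Substituting $d=6R/T$ gives $R\ge T^{3/4}/100$. \qed

\subsection{Proof of Proposition~\ref{prop:rand}}
For the lower bound, use the economy \eqref{eq:econ} with $K=1$, with $\varphi_1$ the first column of $\Phi$ and $\psi\perp\Ima\Phi$. The first column of $W_t$ is a one-factor rule. Its cumulative cross moment is the projection of the first column of $M_T$ onto the span of $\varphi_1$ and $\psi$. Theorem~\ref{thm:econ}(ii) thus gives $\E\|M_T\|\ge cT^{2/3}$ on average over paths, and hence on some path.

For the upper bound, let $H$ be the symmetric part of $\Phi^\top M$ and let $X=M-\Phi H$. Put $\lambda=T^{-2/3}$, $\theta=\lambda/21$ and
\[
\Psi(M)=\sqrt{\lambda^{-1}+\|X\|^2}+\lambda^{-1/2}\tr\cosh(\theta H).
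\]
We use hedges in the compact set $\mathcal B=\{B:\Phi^\top B=0,\ \|B\|\le2\lambda^{-1/2}\}$.

\emph{Step 1: a response to a known distribution.} Fix $M$ and a distribution of $x$ on the unit ball. Let $Z=\E[zz^\top]$ and $C=\E[zy^\top]$. Then $C=Z^{1/2}\Gamma$ with $\|\Gamma\|\le1$, because $C^\top Z^+C\preceq\E[yy^\top]$. Let $\Pi$ project onto the eigenspaces of $Z$ with eigenvalue at least $\lambda$. Let $P$ project onto the eigenspaces of $H$ with positive eigenvalue. Put
\[
\bar B=(Z+\lambda I)^{-1}\Pi C,\qquad S=\lambda\bar B^\top\bar B,\qquad \Xi=\sqrt{2\lambda}\,(Z^+)^{1/2}\bar BP .
\]
Diagonalizing $Z$ gives
\begin{gather*}
\tr S\le\tfrac14,\qquad \tr(\bar B^\top Z\bar B)\le1,\qquad \Xi^\top Z\Xi=2PSP,\qquad \lambda\Xi^\top\Xi\preceq2PSP,\\
C-Z\bar B=(I-\Pi)C+\lambda\bar B,\qquad \|C-Z\bar B\|\le\tfrac32\sqrt\lambda .
\end{gather*}
Play $B=\bar B\pm\Xi\in\mathcal B$ with an independent fair sign. For either sign, $\E|h|^2\le3$ and $\E|f|^2\le8$. Averaging over the sign,
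\[
\E[zf^\top]=C-Z\bar B,\qquad \E[hf^\top]=S-2PSP .
\]

\emph{Step 2: the first term of $\Psi$.} The increment of $X$ is $\Delta X=zf^\top+\frac12\Phi(hy^\top-yh^\top)$. Its second summand has mean zero, because $\E[hf^\top]$ is symmetric. So $\|\E\Delta X\|\le\frac32\sqrt\lambda$ and $\E\|\Delta X\|^2\le11$. By concavity of the square root, the first term increases by at most $7\sqrt\lambda$ in expectation.

\emph{Step 3: the second term.} The increment $\Delta H=\frac12(hf^\top+fh^\top)$ has $\|\theta\Delta H\|_{\rm op}\le6/21$. Using $ff^\top\preceq2I+2hh^\top$ and $hh^\top\preceq B^\top B$,
\[
(\Delta H)^2\preceq\tfrac12\bigl(|f|^2hh^\top+|h|^2ff^\top\bigr)\preceq\bigl(\tfrac12|f|^2+|h|^2\bigr)B^\top B+|h|^2I .
\]
Hence $\E(\Delta H)^2\preceq7\lambda^{-1}(S+2PSP)+3I$. Golden--Thompson and the bound $e^u\le1+u+u^2$ for $|u|\le1$ show that $\tr\cosh(\theta H)$ increases by at most
\[
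\theta\tr\bigl(\sinh(\theta H)\Delta H\bigr)+\theta^2\tr\bigl(\cosh(\theta H)(\Delta H)^2\bigr).
\]
Work in an eigenbasis of $H$, with eigenvalues $\kappa_i$. Then $(\E\Delta H)_{ii}$ equals $-S_{ii}$ if $\kappa_i>0$ and $S_{ii}$ otherwise, and $(\E(\Delta H)^2)_{ii}\le S_{ii}/\theta+3$. The expected increase is thus at most
\[
\theta\sum_iS_{ii}\bigl(\cosh\theta\kappa_i-|\sinh\theta\kappa_i|\bigr)+3\theta^2\tr\cosh(\theta H)\le\tfrac14\theta+3\theta^2\tr\cosh(\theta H).
\]

\emph{Step 4: minimax.} For every distribution of $x$, some random hedge achieves
\[
\E\Psi(M+\epsilon f^\top)\le(1+3\theta^2)\Psi(M)+8\sqrt\lambda .
\]
By the minimax theorem, one distribution on $\mathcal B$ achieves this for all $x$. By uniform continuity, a finitely supported one achieves it with $9\sqrt\lambda$ in place of $8\sqrt\lambda$. Use such a distribution in each period. Since $\theta^2T\le1$, on every path
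\[
\E\Psi(M_T)\le e^3\bigl((1+m)T^{1/3}+9T^{2/3}\bigr).
\]
This gives $\E\|X\|=O_m(T^{2/3})$ and $\E e^{\theta\|H\|_{\rm op}}=O_m(T^{1/3})$. By Jensen's inequality, $\E\|H\|=O_m(T^{2/3}\log T)$. Finally, $\|M_T\|\le\|X\|+\|H\|$. \qed

\subsection{Proof of Corollary~\ref{cor:disc}}
By \eqref{eq:hedge} and Theorem~\ref{thm:main}, $|f_t|^2\le\kappa:=C\sqrt T$ for all $t\le T$. Hence $e^{-ff^\top/\kappa}\preceq I-(1-e^{-1})ff^\top/\kappa$. The conditional mean of $ff^\top$ is $W_t^\top Q_tW_t\succeq\gamma I$. Applying Golden--Thompson period by period gives
\[
\E\tr e^{-F_T/\kappa}\le m\,e^{-(1-e^{-1})\gamma T/\kappa}.
\]
By Markov's inequality, $F_T\succeq\frac12\gamma TI$ outside an event of probability at most $me^{-(1/2-e^{-1})\gamma T/\kappa}$. Off that event $D_T\le2\|M_T\|/(\gamma T)$, and Theorem~\ref{thm:main} applies. \qed

\subsection{Proof of Theorem~\ref{thm:econ}}
Take $T\ge2^{36}$, so that $\delta\le1/4$ and $|x|\le1$.

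(i) The current signs are independent of $v$ and of the history. So $\mu_t=\varphi_j/6$, $\Sigma_t\succeq\varphi_j\varphi_j^\top/12$ and $Q_t\succeq\varphi_j\varphi_j^\top/9$. These imply the claims.

(iii) The portfolio $\varphi_j-\psi/\delta$ before the exit date, and $\varphi_j$ otherwise, has return $\eta/3$. Given $v$, its regression loading is $\varphi_j$, so it is the moment-weighted factor by the uniqueness in \citet[Theorem~3.1]{FS}. The terms $\epsilon f=\xi\eta v/9$ are martingale differences with $|v|^2\le2$. Hence $\E\|M_T\|^2\le2T/81$, while $F_T=T/9$.

(ii) Condition on the seed. Multiply returns by three, which multiplies $M_T$ and $F=F_T$ by nine. In spell $j$ write $x=y\varphi_j+z\psi$ and $b=-\psi^\top W_t$. Then $f=y-bz$, $|y|\le2$ and $|z|\le1$. By \eqref{eq:plane},
\[
M_T=N\psi+\sum_jA_j\varphi_j,\qquad N=\sum zf,\qquad A_j=\sum_{\text{spell }j}bzf .
\]
It suffices to show $\|M_T\|\ge c\delta\max\{T,F\}$ with the stated probability.

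Call a period \emph{calm} if it precedes the exit date of its spell, and \emph{hedged} if $|b|\ge1/(2\delta)$. In spell $j$, let $S_j$ count the calm periods and $H_j$ the hedged calm periods. Let $Z_j$ be the sum of $\xi\eta$ over the unhedged calm periods. Let $Y_j$ be the indicator of $|A_j|\ge1/(16\delta^2)$. Write $S,H,Z,Y$ for the sums over $j$.

\emph{Step 1: hedging is exposed to the exit.} Let $\E_j$ denote expectation given the earlier spells. Given $\tau_j\ge i$ and the history before period $i$, the exit occurs at $i$ with probability at least $1/\ell$. The exit period is therefore hedged with conditional probability at least $\E_jH_j/\ell$.

The exit adds $\chi_jb(\xi\eta-b)$ to $A_j$, and later periods add nothing. If the exit is hedged, then $|b|\ge2$ and $|b(\xi\eta-b)|\ge b^2/2\ge1/(8\delta^2)$. At least one value of the independent coin $\chi_j$ then gives $Y_j=1$. Thus $\E_jH_j\le2\ell\,\E_jY_j$.

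\emph{Step 2: concentration.} Put
\[
U_j=\tfrac12S_j+Z_j-129H_j+258\ell Y_j .
\]
Then $|U_j|\le260\ell$. Since $\E_jS_j=(\ell-1)/2$ and $\E_jZ_j=0$, Step 1 gives $\E_jU_j\ge(\ell-1)/4$. These lower bounds sum to at least $(T-2K)/4\ge3T/16$. By Azuma's inequality and $T\ge K\ell$, with probability at least $1-e^{-cK}$,
\begin{equation}\label{eq:event}
\tfrac12S+Z-129H+258\ell Y\ge T/8 .
\end{equation}

\emph{Step 3: the case $F\le16T$.} An unhedged calm period adds $\delta(\xi\eta+1-b\delta)\ge\delta(\xi\eta+\frac12)$ to $N$. By Cauchy--Schwarz, the hedged calm periods contribute at most
$\delta\sqrt{HF}\le\delta(T/32+128H)$ in absolute value. The exit periods contribute at most $\sqrt{KF}\le\delta T/32$, since $K\le\sqrt T$. On the event \eqref{eq:event}, therefore,
\[
N\ge\delta\bigl(\tfrac12S+Z-129H-T/16\bigr)\ge\delta\,(T/16-258\ell Y).
\]
If $Y\le K/8256$, then $\|M_T\|\ge N\ge\delta T/32$. Otherwise $\|M_T\|\ge\sqrt Y/(16\delta^2)\ge c\delta T$, because $\delta^3T=2^{21}\sqrt K$.

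\emph{Step 4: the case $F>16T$.} Here
\[
\sum_jA_j=\sum(y-f)f\le2\sqrt{TF}-F\le-F/2 .
\]
So $\|M_T\|\ge F/(2\sqrt K)\ge\delta F/256$, since $\delta\sqrt K\le128$.

In both cases $\|M_T\|\ge c\delta\max\{T,F\}$ on the event \eqref{eq:event}. \qed

\end{document}
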